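# Between Local and Global Decoding: The Optimal Trade-off Between Model Calls and Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ and top-$\pi$ decoding renormalise a pruned language model one token at a time, which is cheap but distorts the model. Global normalisation avoids the distortion but is expensive. We ask how much distortion is unavoidable for an algorithm that may call the model $N$ times. We determine the worst-case answer for both pruning rules and both directions of the KL divergence, up to a factor in $N$ polynomial in the length $T$ and an additive $O(\log T)$. As a function of $\log N$, the reverse divergence falls along a straight line. The forward divergence follows a piecewise linear curve, which has infinitely many pieces for top-$k$ and for top-$\pi$ with $\pi\ge 1/2$. A randomised beam sampler with clipped weights attains this curve. For top-$k$ over $V$ tokens, both curves reach zero at $\exp\big(T\log k\,\log(V/k)/\log V\big)$ calls. This is at most $V^{T/4}$, and is exponentially smaller than the cost of both enumeration and independent Metropolis–Hastings.

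## 1 Introduction

Popular decoding algorithms discard unlikely tokens and rescale those that remain (Fan et al., 2018; Holtzman et al., 2020). Because the scaling factor depends on the context, this **local decoding** changes the relative probabilities of the surviving strings. Gareev et al. (2024) contrast it with **global decoding**, which prunes the same strings and rescales only once. They show that the KL divergence between the two can grow linearly in the maximum length $T$. They also bound it by $T\log(1/p_{\min})$, where $p_{\min}$ is the least mass that pruning can retain in one step. To approximate global decoding, they run independent Metropolis–Hastings (IMH) with local proposals.

Local decoding and IMH are two particular ways of spending model calls. Another algorithm might look ahead, backtrack, or maintain a population of prefixes. This raises our question: *how much of the distortion is due to local normalisation, and how much would any algorithm with the same budget suffer?*

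We answer it by computing the smallest worst-case distortion achievable with $e^{rT}$ calls, for every $r$. Table 1 gives an example. The reverse divergence is linear in $r$. The forward divergence has slope $-1$ just before it vanishes, slope $-2$ at smaller budgets, then $-3$, and so on. On the piece of slope $-m$, the hardest models hide $m$ successive secrets.

| $r$ | $0$ | $\cdots$ | $1/20$ | $1/12$ | $1/6$ | $1/2$ | $1$ |
|---|---|---|---|---|---|---|---|
| Optimal forward KL | $1$ | $\cdots$ | $3/5$ | $1/2$ | $1/3$ | $0$ | $0$ |
| Optimal reverse KL | $1$ | $\cdots$ | $9/10$ | $5/6$ | $2/3$ | $0$ | $0$ |
| Forward KL of IMH | $1$ | $\cdots$ | $19/20$ | $11/12$ | $5/6$ | $1/2$ | $0$ |

*Table 1: Worst-case distortion per token for top-$k$ with $k=\sqrt V$ and budget $e^{rT+o(T)}$. All entries, including $r$, are in units of $\log k$. The optimal forward curve has a corner at $1/(m(m+1))$ for every $m\geq1$.*

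Our lower bounds allow arbitrary adaptive calls and unlimited computation. The main work is the matching upper bound on the forward divergence. We obtain it from a sampler that makes one left-to-right pass, in $T$ batches of calls, and never backtracks.

## 2 Language Modelling and Decoding

Let $\overline\Sigma$ be an alphabet of $V$ tokens, one of which is $\mathrm{eos}$. We consider strings of length at most $T$ and pad them with $\mathrm{eos}$ to length exactly $T$. A **language model** assigns a distribution $p(\cdot\mid u)$ on $\overline\Sigma$ to every prefix $u$ with $|u|<T$. Once $u$ contains $\mathrm{eos}$, we have $p(\mathrm{eos}\mid u)=1$. Logarithms are natural.

**Definition 1.** Sort the tokens by decreasing $p(\cdot\mid u)$, breaking ties in a fixed way. **Top-$k$** retains the first $k$ tokens. **Top-$\pi$** retains the shortest initial segment with mass at least $\pi$. We write $\mathcal D(u)$ for the retained set and $c(u)$ for its mass.

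The **weight** of a prefix is
$$\widehat p(u)=\prod_{t=1}^{|u|}p(u_t\mid u_{<t})\,\mathbf 1\{u_t\in\mathcal D(u_{<t})\}.$$
A prefix is **live** if its weight is positive, and its **children** are its live one-token extensions. Let $Z_t=\sum_{|u|=t}\widehat p(u)$ and $Z=Z_T$. Local and global decoding are, respectively,
$$p_\alpha(w)=\frac{\widehat p(w)}{\prod_{t=1}^{T}c(w_{<t})},\qquad p_\gamma(w)=\frac{\widehat p(w)}{Z}.$$

Three properties of the pruning rule will matter. They are verified in Lemma 1 (App. A).

| | top-$k$ | top-$\pi$ |
|---|---|---|
| Maximum number of children, $K$ | $k$ | $\lceil\pi V\rceil$ |
| Lower bound on the retained mass, $p_{\min}$ | $k/V$ | $\pi$ |
| Upper bound on the retained mass with $j\ge2$ children, $\bar c_j$ | $1$ | $\min\{1,\pi j/(j-1)\}$ |

We assume $2\le K<V$ throughout, and set
$$a=\log K,\qquad b=\log(1/p_{\min}).$$
In this notation, the upper bound of Gareev et al. (2024) says that both divergences between $p_\alpha$ and $p_\gamma$ are at most $bT$. Below, $C$ is a sufficiently large integer. Like all implicit constants, it may depend on $V$ and on $k$ or $\pi$, but not on $T$, $N$ or the model.

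## 3 Decoding on a Budget

We first define the optimal distortion. We then introduce the constants that govern it and state the trade-off.

### 3.1 Model Calls

**Definition 2.** An **$N$-call decoder** is a randomised algorithm that knows $T$, the alphabet and the pruning rule. In every run it makes at most $N$ adaptive calls and then outputs a string. A call submits any prefix $u$ and returns the whole vector $p(\cdot\mid u)$. Writing $q$ for the output distribution, the **optimal forward** and **reverse distortions** are
$$F(T,N)=\inf_{\text{decoders}}\ \sup_{p}\ \mathrm{KL}(p_\gamma\,\|\,q),\qquad R(T,N)=\inf_{\text{decoders}}\ \sup_{p}\ \mathrm{KL}(q\,\|\,p_\gamma).$$

### 3.2 Block Schedules

Consider a model whose opening positions are divided into $m$ blocks, each with one secret correct value. In block $i$, there are $x_{ij}$ positions at which the model splits evenly among $j$ tokens, retaining as much mass as it can. Define
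$$L_i=\sum_{j=2}^K x_{ij},\qquad n_i=\sum_{j=2}^K x_{ij}\log j,\qquad h_i=\sum_{j=2}^K x_{ij}\log\frac{j}{\bar c_j}.$$
Block $i$ then has length $L_i$ and offers $e^{n_i}$ values, each of weight about $e^{-h_i}$.

After a wrong block, the model retains only about $e^{-b}$ of the mass at every remaining step. After the correct one, the secret string still has to pay for the later blocks. The following definition asks that the secret string outweigh the wrong values of each block.

**Definition 3.** An **$m$-block schedule with horizon $S$** is an array of reals $x_{ij}\ge0$ satisfying
$$n_i+\sum_{l>i}h_l+b\sum_{l\le i}L_l\le bS\qquad(i=1,\dots,m).\tag{1}$$
Let $g_m$ be the maximum of $\sum_i n_i$ when $S=1$, and let $g_0=0$ and $g_\infty=\sup_m g_m$.

This is a linear program. By homogeneity, its value at horizon $S$ is $g_mS$.

**Proposition 1.** *The sequence $g_m$ is nondecreasing, with $g_m<b$, $g_m\le mg_1$ and*
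$$g_1=\frac{ab}{a+b}.$$
*For top-$k$, with $\lambda=b/a$,*
$$g_m=a\Big(1-\frac1{1+\lambda+\dots+\lambda^m}\Big),\qquad g_\infty=\min\{a,b\}.$$
*For top-$\pi$ with $\pi\ge1/2$, we have $g_\infty=b$.*

*Proof.* See App. A. ∎

### 3.3 Calls vs. Distortion

Our main result is that these models are essentially the hardest ones, at every budget.

**Theorem 1.** *Let $\Phi_T(N)=\sup_{m\ge0}\,(g_mT-m\log N)$. For all integers $T\ge C$ and $N\ge1$,*
$$F(T,N)\ge\Phi_T(CN)-C\log T,\qquad F(T,CT^4N)\le\Phi_T(N)+1.$$

*Proof.* See App. B.2 for the lower bound and App. C.1 for the upper bound. ∎

**Theorem 2.** *Let $\Psi_T(N)=\max\{0,\ bT-(1+b/a)\log N\}$. For all integers $T\ge C$ and $N\ge1$,*
$$R(T,N)\ge\Psi_T(N)-C\log T,\qquad R(T,TN)\le\Psi_T(N)+C.$$

*Proof.* See App. B.3 for the lower bound and App. C.2 for the upper bound. ∎

To read these theorems, let $T\to\infty$ with $N\ge CT^4$ and $(\log N)/T\to r\ge0$. Both right-hand sides below are continuous in $r$, so
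$$\frac{F(T,N)}T\to\sup_{m\ge0}\,(g_m-mr),\qquad \frac{R(T,N)}T\to\max\Big\{0,\ b\Big(1-\frac r{g_1}\Big)\Big\}.\tag{2}$$

For top-$k$, and for top-$\pi$ with $\pi\ge1/2$, Proposition 1 shows that no $g_m$ equals $g_\infty$. Since the forward curve tends to $g_\infty$ as $r\to0$, it has infinitely many pieces. Both curves first vanish at $r=g_1$, which is also the exponent of accurate sampling.

**Corollary 1.** *Fix $\delta\in(0,1)$. The least budget with which a decoder can be within total variation $\delta$ of $p_\gamma$ on every model is $e^{g_1T+O(\log T)}$. For top-$k$,*
$$g_1=\frac{\log k\,\log(V/k)}{\log V}.$$

*Proof.* See App. C.3. ∎

The top-$k$ exponent is symmetric under $k\mapsto V/k$. It peaks at $k=\sqrt V$, where the cost is $V^{T/4}$ up to polynomial factors.

**A Note on Prior Work.** Tan et al. (2024) also define globally normalised decoding and sample it with IMH, and Kempton and Burrell (2025) study the distortion through the thermodynamic formalism. Kurennoy et al. (2026) prove that IMH dominates importance resampling. They also show that, in a critical regime, both are asymptotically optimal among rules that select from independent rollouts. Golowich et al. (2026) give guarantees for particle filters under coverage assumptions, together with a lower bound for myopic filters.

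The closest lower bound is that of Zhu and Lu (2026), for reward-guided sampling with Bellman error $\varepsilon$. They hide a single prefix to prove a cost of $\Omega((1+\varepsilon)^{2T/3})$ at constant accuracy, while their particle upper bound scales with $(1+\varepsilon)^{6T}$. Our one-block models use the same hidden-prefix idea, and chaining secrets is a familiar device in query lower bounds. We know of no earlier determination of the curves in (2), or of the exponent in Corollary 1.

## 4 Sampling Strings with a Clipped Beam

A sampler that keeps only some prefixes faces two risks. If it favours heavy prefixes, it may drop a light one whose continuation is never pruned. If it treats prefixes equally, it may spend its budget on ones that are too light to matter. The **clipped weight** $\min\{\widehat p(v),\tau\}$ interpolates between these policies. Our analysis calls for a threshold $\tau$ that depends on the target string and on the unknown $Z$, so we average over all relevant powers of two.

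Let $J=\lceil bT/\log2\rceil+1$, and let $\tau$ range over $1,\frac12,\dots,2^{-(J-1)}$. The **clipped beam sampler** of width $B$ keeps a beam of distinct prefixes, each with a multiplier $W$. It starts from the empty prefix, with multiplier $1$.

At step $t$, it calls the model on the beam and collects the set $\mathcal C_t$ of all children. Writing $v^-$ for the parent of $v$, it forms a distribution $\mu$ on $\mathcal C_t$:
$$A_\tau=\sum_{v\in\mathcal C_t}W(v^-)\min\{\widehat p(v),\tau\},\qquad \mu(v)=\frac1J\sum_\tau\frac{W(v^-)\min\{\widehat p(v),\tau\}}{A_\tau}.\tag{3}$$
The new beam consists of the distinct values among $B$ independent draws from $\mu$. Their multipliers are
$$W(v)=\frac{W(v^-)}{\iota(v)},\qquad \iota(v)=1-(1-\mu(v))^B.\tag{4}$$
After step $T$, the sampler outputs a member $w$ of the beam with probability proportional to $W(w)\widehat p(w)$. It makes at most $BT$ calls. Figure 1 gives pseudo-code.

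```python
def clipped_beam(model, T, B, thresholds):
    W = {empty_prefix: 1}
    for t in range(T):
        cand = {v: W[u] for u in W for v in children(model, u)}
        mu = average(
            normalise({v: cand[v] * min(weight(v), tau) for v in cand})
            for tau in thresholds)
        beam = {sample(mu) for _ in range(B)}
        W = {v: cand[v] / (1 - (1 - mu[v])**B) for v in beam}
    return sample(normalise({w: W[w] * weight(w) for w in W}))
```
*Figure 1: The clipped beam sampler.*

Its guarantee holds string by string, which is stronger than a bound on the forward KL.

**Theorem 3.** *For every model, every width $B$ and every live string $w$, the clipped beam sampler satisfies*
$$\frac{p_\gamma(w)}{q(w)}\le1+\sum_{m=1}^T\Big(\frac{2JT^2}{B}\Big)^m e^{g_mT}.$$

*Proof.* See App. C.1. ∎

The proof expands the second moment of the multipliers into a sum over families of disjoint time intervals. Clipping ensures that every family of $m$ intervals yields an $m$-block schedule, whatever the model. This is why the same linear program appears in both bounds.

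**A Note on Prior Work.** The multipliers in (4) are those of Horvitz and Thompson (1952). Inverse inclusion probabilities are also used in the particle filter of Fearnhead and Clifford (2003) and in the stochastic beams of Meister et al. (2021). Spreading a population over several scales is related to stratified tree sampling (Chen, 1992) and to flat-histogram methods (Prellberg and Krawczyk, 2004). Second-moment expansions over interaction times appear in Cérou et al. (2011), and related expansions are used to bound the output laws of particle methods by Andrieu et al. (2018) and Huggins and Roy (2019). Our contributions are the mixture (3) and the reduction of its expansion to (1).

## 5 Discussion: When Can Local Decoding and IMH Be Improved?

To compare with existing methods, we record their worst-case behaviour.

**Proposition 2.** *IMH with local proposals and $N$ iterations has forward KL at most $\log(1+e^{bT}/N)$. For top-$k$ and $T\ge C$, any method that returns one of $N$ independent local samples has forward KL at least $bT-\log N-C\log T$ on some model.*

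*Proof.* See App. D. ∎

We draw three conclusions.

First, local decoding is often worst-case optimal among cheap decoders. By (2), no decoder with $e^{o(T)}$ calls improves the reverse bound $bT$ by more than $o(T)$. The same holds in the forward direction if $k\ge\sqrt V$ or $\pi\ge1/2$. For $k<\sqrt V$, however, the forward optimum is $(1+o(1))T\log k$, strictly below the worst case of local decoding. Choosing uniformly among the children already attains it.

Second, IMH is nearly optimal for top-$\pi$ when $b$ is much smaller than $a$. Its forward rate is at most $\max\{0,b-r\}$, while the optimal rate is at least $\max\{0,g_1-r\}$. The gap is at most $b^2/(a+b)$, which is about one per cent of $b$ in the last row of Table 2.

Third, IMH is far from optimal for top-$k$ with small $k$. It can need about $(V/k)^T$ proposals, a number that grows as $k$ shrinks. The optimal cost instead falls once $k$ drops below $\sqrt V$.

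| Rule | Enumeration, $a$ | IMH bound, $b$ | Optimal, $g_1$ |
|---|---|---|---|
| $k=5$ | 1.61 | 9.22 | 1.37 |
| $k=50$ | 3.91 | 6.92 | 2.50 |
| $k=500$ | 6.21 | 4.61 | 2.65 |
| $k=10{,}000$ | 9.21 | 1.62 | 1.38 |
| $\pi=0.9$ | 10.72 | 0.105 | 0.104 |

*Table 2: Per-token exponents of the worst-case cost of global decoding, for the vocabulary size $V=50{,}432$ used by Gareev et al. (2024).*

The clipped beam sampler also adapts to milder models. Suppose every live prefix retains mass at least $e^{-b'}$, with $0<b'<b$. Apart from the range of thresholds, the proof of Theorem 3 uses $b$ only through the inequality $Z_t\le e^{b(T-t)}Z$. The theorem therefore holds with $b'$ in place of $b$ in (1), without the sampler knowing $b'$.

## 6 Conclusion

We determined how closely global top-$k$ and top-$\pi$ decoding can be approximated with a given number of model calls. The reverse divergence falls linearly in the logarithm of the budget. The forward divergence is governed by a sequence of linear programs, which we solved in closed form for top-$k$, and a single pass with a clipped beam attains it.

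## Limitations

Our results are worst-case and treat the model as a black box. Trained models may be much easier, and we report no experiments. The bounds match in the exponent, but we have not optimised the factor $T^4$. The two directions of the KL divergence are attained by different samplers. For top-$\pi$, the constants $g_m$ with $m\ge2$ are given by explicit linear programs rather than in closed form.

The budget is a cap on every run, and this matters. If only the expected number of calls were bounded, a decoder could occasionally run the accurate sampler of Corollary 1 and reach a forward rate of $\max\{0,g_1-r\}$. Finally, closeness to $p_\gamma$ is not a measure of text quality, as the experiments of Gareev et al. (2024) show.

## A Definitions and Useful Lemmas

Sums over prefixes range over live prefixes, and $v\succeq u$ means that $v$ extends $u$.

**Lemma 1.** *Let $\varepsilon>0$.*

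1. *Every live prefix $u$ with $|u|<T$ has between $1$ and $K$ children, and $c(u)\ge e^{-b}$. If it has $j\ge2$ children, then $c(u)\le\bar c_j$.*
2. *For $2\le j\le K$, some next-token distribution produces exactly $j$ equally likely children, none ending in $\mathrm{eos}$, with total mass at least $e^{-\varepsilon}\bar c_j$. We call it a **$j$-split**.*
3. *Some next-token distribution prunes $\mathrm{eos}$ and retains mass at most $e^{\varepsilon-b}$. We call it a **leak**.*

*Proof.* (1) The $K$ likeliest tokens have mass at least $K/V$. This gives the mass bound for top-$k$ and the bound on children for top-$\pi$. If top-$\pi$ retains $j\ge2$ tokens, the first $j-1$ have mass below $\pi$, and the last has at most their average mass. Hence $c(u)\le\pi j/(j-1)$. The remaining claims hold by definition.

(2) For top-$k$, use the uniform distribution on $j$ tokens other than $\mathrm{eos}$. For top-$\pi$, we have $j-1<\pi V$, $j<V$ and $\pi<1$, so $\bar c_j>\max\{\pi,j/V\}$. Choose $c$ strictly between $\max\{\pi,\,j/V,\,e^{-\varepsilon}\bar c_j\}$ and $\bar c_j$. Spread mass $c$ evenly over $j$ tokens other than $\mathrm{eos}$, and spread the rest evenly over the remaining tokens. The chosen tokens are strictly the likeliest. Together they exceed $\pi$, while any $j-1$ of them fall short of it.

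(3) For top-$k$, spread mass slightly above $k/V$ evenly over $k$ tokens other than $\mathrm{eos}$. For top-$\pi$, put mass $\pi>1/V$ on one such token. In both cases, spread the rest evenly over the remaining tokens. ∎

In particular, $Z_{t+1}\ge e^{-b}Z_t$, and so
$$Z_t\le e^{b(T-t)}Z\qquad(0\le t\le T).\tag{5}$$

The next lemma says that no model can offer more extensions above a given weight than a mixture of splits. For $L,\Delta\ge0$, define
$$\Gamma(L,\Delta)=\max\Big\{\sum_{j=2}^Kx_j\log j\ :\ x_j\ge0,\ \ \sum_jx_j\le L,\ \ \sum_jx_j\log\frac j{\bar c_j}\le\Delta\Big\}.$$

**Lemma 2.** *For every live $u$, integer $0\le L\le T-|u|$ and real $\Delta\ge0$,*
$$\sum_{v\succeq u,\ |v|=|u|+L}\min\Big\{1,\ e^\Delta\,\frac{\widehat p(v)}{\widehat p(u)}\Big\}\le e^{\Gamma(L,\Delta)}.$$

*Proof.* By linear programming duality, $\Gamma(L,\Delta)$ is the minimum of $\xi L+\zeta\Delta$ over $\xi,\zeta\ge0$ satisfying
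$$\xi+\zeta\log(j/\bar c_j)\ge\log j\qquad(2\le j\le K).$$
The pair $(0,1)$ is feasible, so we can choose a minimiser with $\zeta\le1$.

Suppose a prefix has $j\ge2$ children, with conditional probabilities $z_1,\dots,z_j$. Concavity and Lemma 1 give
$$\sum_iz_i^\zeta\le j^{1-\zeta}\,\bar c_j^{\,\zeta}\le e^\xi.$$
The bound $e^\xi$ is trivial when $j=1$. Iterating over $L$ steps gives $\sum_v(\widehat p(v)/\widehat p(u))^\zeta\le e^{\xi L}$. The lemma follows because $\min\{1,z\}\le z^\zeta$ for $z>0$. ∎

**Proof of Proposition 1.** Appending an empty block preserves (1), so $g_m$ is nondecreasing.

Take $S=1$. Constraint $i$ implies $n_i+bL_i\le b$. Together with $n_i\le aL_i$, this gives $n_i\le ab/(a+b)$. A single block using only $j=K$ attains this value. This proves the formula for $g_1$ and the bound $g_m\le mg_1$.

Let $i$ be the first nonempty block of an optimal schedule. Since $h_l\ge n_l$, constraint $i$ gives $g_m\le b-bL_i<b$.

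For top-$k$, we have $h_i=n_i$ and $L_i\ge n_i/a$, with equality when only $j=K$ is used. The program therefore reduces to maximising $\sum_l n_l$ over $n_l\geq0$ subject to
$$\sum_{l\ge i}n_l+\lambda\sum_{l\le i}n_l\le b\qquad(i=1,\dots,m).$$
Let $\Lambda_m=1+\lambda+\dots+\lambda^m$. Multiply constraint $i$ by $\lambda^{i-1}$ and sum over $i$. Every $n_l$ receives the coefficient $\Lambda_m$, so
$$\sum_ln_l\le \frac{b\,\Lambda_{m-1}}{\Lambda_m}=a\Big(1-\frac1{\Lambda_m}\Big).$$
The choice $n_l=b\lambda^{m-l}/\Lambda_m$ makes every constraint tight and so attains this bound. As $m\to\infty$, the value tends to $a$ if $\lambda\ge1$, and to $a\lambda=b$ otherwise.

For top-$\pi$ with $\pi\ge1/2$, we have $\bar c_2=1$. Using only $j=2$ gives the program just solved, with $\log2\ge b$ in place of $a$. Hence $g_\infty\ge b$, and so $g_\infty=b$. ∎

## B Proof of the Lower Bounds (Theorems 1 and 2)

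We use one standard consequence of data processing. If an event $E$ satisfies $P(E)\ge1-1/T$ and $Q(E)\le e^{-z}$ with $z\le bT$, then
$$\mathrm{KL}(P\,\|\,Q)\ge z-b-\log2.\tag{6}$$
For $z\ge0$ this follows from $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. For $z<0$ it is trivial.

### B.1 A Family of Hard Models

**Lemma 3.** *Let $(x_{ij})$ be an array of nonnegative integers with $m$ rows and $\sum_iL_i\le T$. For every $N$-call decoder, there are a model and a string $\sigma$ such that*
$$q(\sigma)\le(N+1)^m e^{-\sum_in_i},\qquad 1-p_\gamma(\sigma)\le e^2\sum_{i=1}^m\exp\Big(n_i+\sum_{l>i}h_l+b\sum_{l\le i}L_l-bT\Big).$$

*Proof.* **The models.** Apply Lemma 1 with $\varepsilon=1/T$. Put $t_i=\sum_{l\le i}L_l$, and let block $i$ consist of positions $t_{i-1}+1,\dots,t_i$. Assign a split to each position of block $i$, using the $j$-split $x_{ij}$ times. These splits allow a set $\mathcal A_i$ of $e^{n_i}$ values for the block. All have the same weight $\omega_i\ge e^{-h_i-L_i/T}$.

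Choose a secret $\sigma=\sigma_1\cdots\sigma_m$ with $\sigma_i\in\mathcal A_i$. The **level** of a prefix $u$ is the largest $i\in\{0,\dots,m\}$ such that $u\succeq\sigma_1\cdots\sigma_i$. At a prefix $u$ of level $i$ that contains no $\mathrm{eos}$, the model behaves as follows:

- If $i=m$, it emits $\mathrm{eos}$ with probability one.
- If $i<m$ and $|u|<t_{i+1}$, it uses the split assigned to position $|u|+1$.
- If $i<m$ and $|u|\ge t_{i+1}$, it uses the leak.

The answer to a call thus depends on $\sigma$ only through the level of the submitted prefix.

**The global distribution.** The padded string $\sigma$ has weight $\prod_l\omega_l$ and is the only live string of level $m$. A live string of level $i-1<m$ starts with $\sigma_1\cdots\sigma_{i-1}$, continues with a wrong member of $\mathcal A_i$, and then passes through $T-t_i$ leaks. Such strings have total weight at most
$$e^{n_i}\Big(\prod_{l\le i}\omega_l\Big)e^{1-b(T-t_i)}.$$
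Divide by $\prod_l\omega_l\le Z$, use $\prod_{l>i}\omega_l^{-1}\le \exp(1+\sum_{l>i}h_l)$, and sum over $i$. This gives the second inequality.

**The decoder.** Fix the decoder's randomness, and pad each run to exactly $N$ calls. Define its **record sequence** $\ell_1\le\dots\le\ell_N$, where $\ell_s$ is the highest level among the first $s$ calls, and set $\ell_0=0$.

We claim that two secrets with the same record sequence produce the same run. Suppose the first $s-1$ calls and their levels agree. Then the $s$th call submits the same prefix $u$ in both runs. There are two cases.

- If $\ell_s>\ell_{s-1}$, then $u$ has level $\ell_s$ in both runs.
- Otherwise, $u$ has level at most $\ell_{s-1}$ in both runs. The two secrets share their first $\ell_{s-1}$ blocks, because either $\ell_{s-1}=0$ or those blocks begin a common earlier call. So $u$ again has the same level in both.

The claim follows by induction.

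There are at most $\binom{N+m}m\le(N+1)^m$ record sequences, and hence at most that many outputs. The decoder therefore outputs the secret for at most $(N+1)^m$ of the $e^{\sum_in_i}$ secrets. Averaging over its randomness and a uniform secret gives a $\sigma$ that satisfies the first inequality. ∎

### B.2 The Forward Divergence (Theorem 1)

Since $g_m<b$ and we may take $C\ge e$, the terms of $\Phi_T(CN)$ with $m=0$ or $m>bT$ are at most zero. So fix $1\le m\le bT$. Put $s=b^{-1}\log(e^2bT^2)$, which lies in $(0,T)$ for $T\ge C$.

Take an optimal vertex of the program (1) with horizon $T-s$. There are $m$ constraints besides nonnegativity, so at most $m$ entries are nonzero. Round each entry down. This preserves (1), because all its coefficients are nonnegative. It lowers the objective by at most $ma$, so
$$\sum_in_i\ge g_m(T-s)-ma\ge g_mT-bs-ma.$$
The last constraint ensures $\sum_iL_i\le T$. Lemma 3 now gives a model with
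$$1-p_\gamma(\sigma)\le e^2me^{-bs}\le\frac1T,\qquad q(\sigma)\le e^2bT^2\,(2KN)^m\,e^{-g_mT}.\tag{7}$$
By (6),
$$\mathrm{KL}(p_\gamma\|q)\ge g_mT-m\log(2KN)-O(\log T),$$
uniformly in $m$. Taking the best $m$ proves the lower bound. ∎

### B.3 The Reverse Divergence (Theorem 2)

Let $t=\lceil\log(T(N+1))/a\rceil$. If $t>T$, then $\log N\ge aT-\log(2T)$. In that case $\Psi_T(N)=O(\log T)$ and the bound is trivial.

Otherwise, apply Lemma 3 to a single block consisting of $t$ copies of the $K$-split. We obtain
$$q(\sigma)\le 1/T,\qquad 1-p_\gamma(\sigma)\le e^{2+(a+b)t-bT}.$$
Applying (6) to the complement of $\{\sigma\}$ gives
$$\mathrm{KL}(q\|p_\gamma)\ge bT-(a+b)t-O(1)\ge bT-(1+b/a)\log N-O(\log T).$$
Since KL is also nonnegative, this proves the lower bound. ∎

## C Proof of the Upper Bounds

### C.1 The Clipped Beam Sampler (Theorems 3 and 1)

Set $W(v)=0$ for live prefixes that never enter the beam. Since $\iota(v)$ is the conditional inclusion probability of a candidate $v$, induction gives $\mathbb E\,W(v)=1$ for every live $v$.

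Two distinct candidates $u,v$ are both included with probability at most $\iota(u)\iota(v)$. This follows from inclusion–exclusion and
$$(1-\mu(u)-\mu(v))^B\le(1-\mu(u))^B(1-\mu(v))^B.$$
Hence $\mathbb E[W(u)W(v)]\le\mathbb E[W(u^-)W(v^-)]$ for distinct live $u,v$ of equal length. Write $u\wedge v$ for the longest common prefix. Iterating, for all live $u,v$ of equal length,
$$\mathbb E[W(u)W(v)]\le\mathbb E\big[W(u\wedge v)^2\big].\tag{8}$$

Fix a live string $w$. For $0\le t\le T$, define the deterministic quantities
$$M_t=\mathbb E\big[W(w_{\le t})^2\big],\qquad f_t=\min\Big\{1,\frac{\widehat p(w_{\le t})}Z\Big\},\qquad y_t=\max\Big\{1,\frac{\widehat p(w_{\le t})}Z\Big\}.$$
The sequences $f_t$ and $y_t$ are nonincreasing, and $\widehat p(w_{\le t})=Zf_ty_t$. The sequence $M_t$ starts at $M_0=1$ and is nondecreasing, because $\iota\le1$. For $t\ge1$, let
$$d_t=f_t(M_t-M_{t-1})\ge0.$$

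**Lemma 4.** $\displaystyle\frac{p_\gamma(w)}{q(w)}\le1+\sum_{t=1}^Td_t.$

*Proof.* Let $\widehat Z=\sum_{|v|=T}W(v)\widehat p(v)$. It is positive because the beam is never empty. We have $q(w)=\widehat p(w)\,\mathbb E[W(w)/\widehat Z]$. By Cauchy–Schwarz,
$$1=(\mathbb E\,W(w))^2\le\mathbb E[W(w)/\widehat Z]\ \mathbb E[W(w)\widehat Z].$$
Combining this with (8),
$$\frac{p_\gamma(w)}{q(w)}\le\frac{\mathbb E[W(w)\widehat Z]}Z\le\sum_{|v|=T}p_\gamma(v)M_{|v\wedge w|}=1+\sum_{t=1}^T(M_t-M_{t-1})\,p_\gamma\{v:v\succeq w_{\le t}\}.$$
The completions of a prefix have total weight at most the weight of that prefix. The last probability is therefore at most $f_t$. ∎

For $0\le s<t\le T$, define
$$\nu(s,t)=\min\Big\{\Gamma\Big(t-s,\ \log\frac{y_s}{y_t}\Big),\ \ b(T-t)-\log y_t\Big\}.$$
This is nonnegative, because (5) implies $y_t\le e^{b(T-t)}$.

**Lemma 5.** *For $1\le t\le T$,*
$$d_t\le\frac{2J}B\sum_{s=0}^{t-1}e^{\nu(s,t)}\Big(1+\sum_{t'=1}^{s}d_{t'}\Big).$$

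*Proof.* **Choosing a threshold.** The number $Zy_t=\max\{Z,\widehat p(w_{\le t})\}$ lies in $[e^{-bT},1]$. Hence one of the thresholds satisfies $Zy_t\le\tau\le2Zy_t$. This $\tau$ is deterministic, and it does not clip $w_{\le t}$. Whenever $w_{<t}$ is in the beam, (3) gives
$$\mu(w_{\le t})\ge\frac{W(w_{<t})\,Zf_ty_t}{JA_\tau}.$$

**One step of the second moment.** On the same event, the conditional second moment of $W(w_{\le t})$ is $W(w_{<t})^2/\iota(w_{\le t})$. Off this event it is zero. From $(1-\mu)^B\le1/(1+B\mu)$ we get $1/\iota\le1+1/(B\mu)$. Taking expectations,
$$d_t\le\frac J{BZy_t}\,\mathbb E[W(w_{<t})A_\tau].$$
Expand $A_\tau$, apply (8) to each pair $(w_{<t},v^-)$, and group the terms by $s=|w_{<t}\wedge v^-|$. Using $\tau\le2Zy_t$, we obtain
$$d_t\le\frac{2J}B\sum_{s=0}^{t-1}M_sH(s,t),\qquad H(s,t)=\sum_{v\succeq w_{\le s},\ |v|=t}\min\Big\{1,\frac{\widehat p(v)}{Zy_t}\Big\}.\tag{9}$$

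**Counting competitors.** We claim that $H(s,t)\le f_se^{\nu(s,t)}$.

- Suppose $\widehat p(w_{\le s})<Z$. Then $y_t=1$, so $H(s,t)\le\widehat p(w_{\le s})/Z=f_s$. The claim follows from $\nu\ge0$.
- Suppose $\widehat p(w_{\le s})\ge Z$. Then $f_s=1$ and $\widehat p(w_{\le s})=Zy_s$. Lemma 2 with $\Delta=\log(y_s/y_t)$ gives $H(s,t)\le e^{\Gamma(t-s,\Delta)}$. Also, (5) gives $H(s,t)\le Z_t/(Zy_t)\le e^{b(T-t)}/y_t$. These are the two terms in $\nu(s,t)$.

Finally, since $f$ is nonincreasing and at most $1$,
$$f_sM_s=f_s+f_s\sum_{t'=1}^s(M_{t'}-M_{t'-1})\le1+\sum_{t'=1}^sd_{t'}.$$
Substituting both bounds into (9) proves the lemma. ∎

An **$m$-chain** is a sequence of integers $0\le s_1<t_1\le s_2<t_2\le\dots\le s_m<t_m\le T$.

**Lemma 6.** *Every $m$-chain satisfies $\sum_{i=1}^m\nu(s_i,t_i)\le g_mT$.*

*Proof.* For each $i$, take an optimiser of the program defining $\Gamma(t_i-s_i,\log(y_{s_i}/y_{t_i}))$. Scale it down until its objective equals $\nu(s_i,t_i)$, and use the result as row $i$ of an array $(x_{ij})$. Then
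$$n_i=\nu(s_i,t_i),\qquad L_i\le t_i-s_i,\qquad h_i\le\log y_{s_i}-\log y_{t_i}.$$
The intervals are ordered and do not overlap, so $\sum_{l\le i}L_l\le t_i$. Since $\log y$ is nonincreasing and nonnegative, we also have $\sum_{l>i}h_l\le\log y_{t_i}$. Therefore
$$n_i+\sum_{l>i}h_l+b\sum_{l\le i}L_l\le\nu(s_i,t_i)+\log y_{t_i}+bt_i\le bT.$$
The array is thus an $m$-block schedule with horizon $T$, and its objective is at most $g_mT$. ∎

**Proof of Theorem 3.** Substitute Lemma 5 into itself repeatedly. The process ends because the time index strictly decreases. It yields
$$\sum_{t=1}^Td_t\le\sum_{m=1}^T\Big(\frac{2J}B\Big)^m\sum_{m\text{-chains}}\exp\Big(\sum_{i=1}^m\nu(s_i,t_i)\Big).$$
There are at most $T^{2m}$ $m$-chains. Lemmas 6 and 4 complete the proof. ∎

**Proof of the upper bound in Theorem 1.** Take $B=4JT^2N$. The sampler makes at most $4JT^3N\le CT^4N$ calls. By Theorem 3 and $\Phi_T(N)\ge0$,
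$$\frac{p_\gamma(w)}{q(w)}\le1+\sum_{m\ge1}2^{-m}e^{g_mT-m\log N}\le2e^{\Phi_T(N)}.$$
Take logarithms and average over $w\sim p_\gamma$. ∎

### C.2 Enumeration Followed by Resampling (Theorem 2)

Let $t=\min\{T,\lfloor(\log N)/a\rfloor\}$, so that $K^t\le N$. Enumerate all live prefixes of length $t$, which takes at most $tN$ calls. If $t=T$, we can then sample $p_\gamma$ exactly.

Otherwise, draw $N$ independent prefixes of length $t$ in proportion to their weights, and complete each by local decoding. The total number of calls is at most $TN$. Output one of the $N$ strings with probability proportional to
$$Y(w)=\prod_{s=t+1}^Tc(w_{<s})\in[\eta,1],\qquad\text{where }\eta=e^{-b(T-t)}.$$

Each draw has law $\rho(w)=\widehat p(w)/(Z_tY(w))$. Hence $p_\gamma(w)=\rho(w)Y(w)/\bar Y$, where $\bar Y=\mathbb E_\rho Y$. Let $Y_1,\dots,Y_N$ be the values of $Y$ on the draws, and let $S=Y_2+\dots+Y_N$.

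By symmetry, $q(w)=N\rho(w)\,\mathbb E[Y(w)/(Y(w)+S)]$. Since $Y(w)+S\ge N\eta$,
$$\frac{q(w)}{p_\gamma(w)}=N\bar Y\,\mathbb E\frac1{Y(w)+S}\le\Big(1+\frac1{N\eta}\Big)N\bar Y\,\mathbb E\frac1{1+S}.$$
Independence, the bound $Y_1\le1$ and symmetry give
$$N\bar Y\,\mathbb E\frac1{1+S}=\mathbb E\frac{NY_1}{1+S}\le\mathbb E\frac{NY_1}{Y_1+S}=1.$$
Finally, $t\ge(\log N)/a-1$ implies $1/(N\eta)\le e^{b+\Psi_T(N)}$. Therefore $\mathrm{KL}(q\|p_\gamma)\le\Psi_T(N)+b+\log2$. ∎

### C.3 The Cost of Accurate Sampling (Corollary 1)

Take $B=\lceil2JT^2e^{g_1T}/\delta\rceil$. Theorem 3 and $g_m\le mg_1$ give $p_\gamma(w)/q(w)\le1/(1-\delta)$ for every live $w$. The total variation distance is then at most $\delta$.

Conversely, total variation at most $\delta$ requires $q(\sigma)\ge1-\delta-1/T$ on the model in (7). With $m=1$, this forces $N=\Omega\big((1-\delta)\,e^{g_1T}/T^2\big)$ for large $T$. ∎

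## D The Worst Case of IMH (Proposition 2)

The upper bound is the standard minorisation argument (Mengersen and Tweedie, 1996). Since $p_\alpha\ge\widehat p\ge e^{-bT}p_\gamma$, one iteration moves from any live $w$ to $w'$ with probability at least
$$\min\Big\{p_\alpha(w'),\ p_\gamma(w')\frac{p_\alpha(w)}{p_\gamma(w)}\Big\}\ge e^{-bT}p_\gamma(w').$$
Each iteration is thus a fresh draw from $p_\gamma$ with probability $e^{-bT}$. Otherwise, it applies a kernel that preserves $p_\gamma$. After $N$ iterations,
$$q\ge\big(1-(1-e^{-bT})^N\big)\,p_\gamma\ge\frac{p_\gamma}{1+e^{bT}/N},$$
which gives the stated bound.

For the lower bound, let $\beta=Te^{1-b(T-1)}$, which is below $1$ for $T\ge C$. Let the first token be $x$ with probability $\beta$ and $x'$ otherwise, where neither is $\mathrm{eos}$. Top-$k$ retains both. After $x$, the model emits $\mathrm{eos}$. After $x'$, it uses the leak of Lemma 1, with $\varepsilon=1/T$, at every step.

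The strings beginning with $x'$ have total weight at most $\beta/T$. The one-token string $x$ therefore has global probability at least $1-1/T$. It appears among $N$ local samples with probability at most $N\beta$. Inequality (6) gives a forward KL of at least $bT-\log N-O(\log T)$. ∎
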